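# Polynomial Hörmander Diffusions with Exact Moment Closure Are Block Triangularizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial system in lower triangular form has an exact finite dimensional Koopman representation. For deterministic systems the converse fails, even up to polynomial changes of coordinates. This paper shows that noise restores it. We consider stochastic differential equations on $\mathbb R^n$ whose drift and noise vector fields are polynomial. We prove that the moments of all orders are finite and close exactly if and only if one polynomial lifting, containing the state, turns the equation into a linear one path by path. If Hörmander's rank condition holds at every point, this happens if and only if one polynomial change of coordinates makes all the vector fields block triangular. For nondegenerate additive noise, we give these coordinates in closed form and obtain a finite test. Examples show that the coordinate change cannot always be linear, that the rank condition on a dense open set is not enough, and that no fixed order of moments suffices in the first equivalence.

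## 1. Introduction

Prediction and control of a nonlinear system become much simpler when finitely many observables, including the states, obey a linear equation. The Koopman framework searches for such observables. When the system is driven by noise, the corresponding requirement is that the moment equations close without truncation. Both properties are exceptional, so it is useful to know which systems have them.

The main known mechanism is a triangular structure. Iacob, Schoukens and Tóth (2023) constructed an exact finite lifting for all polynomial systems of the form $\dot x_i=a_ix_i+f_i(x_1,\dots,x_{i-1})$. Further sufficient conditions were given by Belabbas and Chen (2023) and, for systems with inputs, by Iacob, Tóth and Schoukens (2025). In the stochastic setting, moments close for polynomial processes (Cuchiero et al., 2012) and for feedforward reaction networks (Sontag and Singh, 2015). The closest result to ours is due to Feng et al. (2026), who prove that all moments close when the drift and the noise fields are block triangular, with affine diagonal blocks.

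Much less is known about necessity. Bakry, Orevkov and Zani (2021) classify planar reversible diffusions, assuming that the generator preserves the degree. For control systems, Katayama and Susuki (2026) show that a bilinear lifting requires a finite dimensional Lie algebra, and Kuan and Li (2025) characterize such liftings by the termination of a subspace iteration. Without noise, triangularity is not necessary: the flow of Bass (1984) has a finite lifting but is triangular in no polynomial coordinates. This raises the question of whether such exceptions survive noise that reaches every direction.

The present paper shows that they do not. For equations on $\mathbb R^n$ with polynomial drift and noise vector fields, we prove the following.

- Exact closure of all moments is equivalent to the existence of one bilinear lifting of the associated control system (Theorem 1).
- Under Hörmander's rank condition at every point, it is also equivalent to block triangularity in some polynomial coordinates (Theorem 2). This is the converse of the theorem of Feng et al., up to a change of coordinates.
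- For nondegenerate additive noise, the coordinates are explicit and closure can be decided by finitely many linear algebra steps (Theorem 3).

Finiteness of the moments is part of the definition of closure. We assume no reversibility, stability or degree preservation. Noise fields with square roots are not covered.

Section 2 introduces the setting and proves the three theorems. Section 3 gives examples that delimit them, and Section 4 concludes. The classical facts used in the proofs are stated in the Appendix as (F1)–(F7).

## 2. Finite dimensional embedding under noise

We first pass from moments to trajectories. We then derive the triangular form and specialize it to additive noise.

### 2.1 Stochastic Koopman framework

Consider a control affine system whose inputs are white noises, written in Stratonovich form:
$$
\mathrm dx=g_0(x)\,\mathrm dt+\sum_{j=1}^m g_j(x)\circ\mathrm dw_j,\qquad x(t)\in\mathbb R^n. \tag{1}
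$$
Here $w_1,\dots,w_m$ are independent Brownian motions and $g_0,\dots,g_m$ are polynomial vector fields. Write $X_j\phi=\frac{\partial\phi}{\partial x}g_j$. The Koopman operators and their generator are
$$
\mathcal K^t\phi(x)=\mathbb E\big[\phi(x(t))\mid x(0)=x\big],\qquad \mathcal L=X_0+\tfrac12\sum_{j=1}^mX_j^2 .
$$
Let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$, and $\mathcal P_D$ the subspace of those of degree at most $D$. We say that (1) has *finite moments* if no solution explodes and $\mathbb E|\phi(x(t))|<\infty$ for all $\phi\in\mathcal P$, all $t\ge0$ and all initial states.

**Definition.** System (1) has *closed moments* if it has finite moments and, for every $\phi\in\mathcal P$, there are a matrix $A$ and a Borel map $\Psi:\mathbb R^n\to\mathbb R^k$ with first entry $\phi$ such that
$$
\mathcal K^t\Psi=e^{At}\Psi,\qquad t\ge0. \tag{2}
$$

The map $\Psi$ may depend on $\phi$ and need not be polynomial.

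A *bilinear lifting* is a polynomial map $\Phi:\mathbb R^n\to\mathbb R^{n_{\mathrm f}}$ with $x=C\Phi(x)$ for some matrix $C$, such that
$$
\frac{\partial\Phi}{\partial x}\,g_j=A_j\Phi,\qquad j=0,\dots,m, \tag{3}
$$
for constant matrices $A_j$. The variable $z=\Phi(x)$ then satisfies
$$
\mathrm dz=A_0z\,\mathrm dt+\sum_{j=1}^mA_jz\circ\mathrm dw_j . \tag{4}
$$
Equivalently, the parameter varying Koopman form of $\dot x=g_0+\sum_j g_ju_j$ in Iacob et al. (2023) is bilinear for this $\Phi$.

### 2.2 Closed moments and bilinear liftings

Condition (2) involves only the operator $\mathcal L$, whereas (3) involves each vector field separately. The two are linked by positivity, through the carré du champ identity (see Bakry et al., 2014).

**Theorem 1.** *For the polynomial system (1), the following are equivalent.*

- *(a) The system has finite moments, and $\mathcal K^t\phi$ is a polynomial for all $\phi\in\mathcal P$ and $t\ge0$.*
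- *(b) The system has closed moments.*
- *(c) The system has a bilinear lifting.*

*In that case, the least degree of a bilinear lifting is $\frac12\max_{t\ge0}\deg\mathcal K^t|x|^2$.*

Statement (a) contains no bound on degrees or dimensions. That such a bound is automatic is a stochastic counterpart of a theorem of Bass and Meisters (1985) on polynomial flows.

**Proof.**

- **(a) implies (b).** By the Markov property, the $\mathcal K^t$ form a semigroup of linear maps of $\mathcal P$. For each $x$, the function $t\mapsto\mathcal K^t\phi(x)$ is measurable. The set $\{t:\mathcal K^t\phi\in\mathcal P_D\}$ is also measurable, since membership in $\mathcal P_D$ amounts to countably many linear conditions on the values at rational points.

  Fix $\phi\ne0$ and $\varepsilon>0$. For suitable $D$ and $D'$, the sets
  $$
  \{t\in(0,\varepsilon):\mathcal K^t\phi\in\mathcal P_D\},\qquad\{t\in(0,\varepsilon):\mathcal K^t\mathcal P_D\subseteq\mathcal P_{D'}\}
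  $$
  have positive measure. By (F1), their sum contains an open interval $I\subseteq(0,2\varepsilon)$. Hence $W=\operatorname{span}\{\mathcal K^t\phi:t\in I\}$ lies in $\mathcal P_{D'}$.

  Shrink $I$ so that $\dim W$ is minimal. Every nonempty open subinterval then spans the same space $W$. Shifting the left half of $I$ shows that $\mathcal K^sW=W$ for small $s\geq0$, and hence for all $s\ge0$. By (F1), $\mathcal K^s|_W=e^{sB}$ for a linear map $B$ of $W$. Thus there is $\psi\in W$ such that
  $$
  \mathcal K^t\phi=e^{tB}\psi,\qquad t>2\varepsilon .
  $$
  For each $x$, the right-hand side is an entire function of $t$. Two choices of $\varepsilon$ give functions that agree for large $t$, so they agree everywhere. The formula therefore holds for all $t>0$, with one choice of $W$, $B$ and $\psi$.

  The same argument for $\phi^2$ shows that $\mathcal K^t\phi^2(x)$ stays bounded as $t\downarrow0$. Uniform integrability and continuity of the paths give $\mathcal K^t\phi(x)\to\phi(x)$. Hence $\phi=\psi\in W$, and a basis of $W$ starting with $\phi$ satisfies (2).

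- **(b) implies (c).** By (2), all moments are continuous in time. The stochastic integrals in Itô's formula are therefore martingales, and $\partial_t\mathcal K^t\phi=\mathcal K^t\mathcal L\phi$ for all $\phi\in\mathcal P$.

  Differentiating (2) at $t=0$ shows that $\mathcal L^k\phi$ is the first entry of $A^k\Psi$. The polynomials $\mathcal L^k\phi$ thus span a finite dimensional space, which contains $\mathcal K^t\phi=\sum_kt^k\mathcal L^k\phi/k!$. In particular, $\mathcal K^t\phi$ is a polynomial whose degree is bounded in $t$.

  For an integer $D\ge0$, define
  $$
  V_D=\{\phi\in\mathcal P:\ \deg\mathcal K^t(\phi^2)\le2D\ \text{ for all }t\ge0\}.
  $$
  We use repeatedly that if polynomials satisfy $|p|\le q$ on $\mathbb R^n$, then $\deg p\le\deg q$. Since $2|\phi\psi|\le\phi^2+\psi^2$, we have
  $$
  \deg\mathcal K^t(\phi\psi)\le2D\qquad\text{for }\phi,\psi\in V_D. \tag{5}
  $$
  Hence $V_D$ is a linear space. Taking $t=0$ shows that $V_D\subseteq\mathcal P_D$.

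  Let $\phi\in V_D$. Jensen's inequality gives
  $$
  0\le\mathcal K^t\big((\mathcal K^s\phi)^2\big)\le\mathcal K^{t+s}(\phi^2),
  $$
  so $\mathcal K^s\phi\in V_D$. Differentiating at $s=0$ gives $\mathcal L\phi\in V_D$. Next, apply $\mathcal K^t$ to the identity
  $$
  \sum_{j=1}^m(X_j\phi)^2=\mathcal L(\phi^2)-2\phi\,\mathcal L\phi .
  $$
  The first term on the right becomes $\partial_t\mathcal K^t(\phi^2)$, of degree at most $2D$. The second has degree at most $2D$ by (5). All terms on the left are nonnegative, so $X_j\phi\in V_D$ for each $j\ge1$. Finally, $X_0\phi=\mathcal L\phi-\frac12\sum_jX_j^2\phi\in V_D$.

  Take $2D=\max_t\deg\mathcal K^t|x|^2$, which is even because these polynomials are nonnegative. Then $V_D$ contains the states, and a basis of $V_D$ is a bilinear lifting of degree at most $D$.

- **(c) implies (a).** The fundamental matrix $Y(t)$ of the linear equation (4) exists for all time and has moments of all orders. The solution of (1) is $x(t)=CY(t)\Phi(x(0))$, which proves (a). It also gives $\deg\mathcal K^t|x|^2\le2\deg\Phi$, which completes the proof of the last assertion. ∎

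### 2.3 Necessity of the triangular form

By *polynomial coordinates* we mean a polynomial map $x\mapsto y$ of $\mathbb R^n$ with a polynomial inverse. Split $y=(y_1,\dots,y_s)$ into blocks $y_i\in\mathbb R^{n_i}$. A vector field $X$ is *block triangular* in these coordinates if
$$
Xy_i=\Lambda_iy_i+p_i(y_1,\dots,y_{i-1}),\qquad i=1,\dots,s, \tag{6}
$$
where the $\Lambda_i$ are constant matrices, the $p_i$ are polynomial and $p_1$ is constant.

If the $\Lambda_i$ have real eigenvalues, a linear change within each block turns (6) into the form of Iacob et al. (2023), up to a constant in the first equation. The Itô correction preserves (6). Hence, when all $g_j$ have this form, the system belongs to the class of Feng et al. (2026).

We use Hörmander's rank condition in the version that includes the drift:

**(H)** The Lie algebra generated by $g_0,\dots,g_m$ spans $\mathbb R^n$ at every point.

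**Theorem 2.** *Assume (H). The polynomial system (1) has closed moments if and only if there are polynomial coordinates, with one block decomposition, in which all of $g_0,\dots,g_m$ are block triangular.*

It is classical that a transitive unipotent group yields triangular coordinates (see Corwin and Greenleaf, 1990), and that Smith theory yields fixed points on affine space (see Kraft, 1996). The main task is to show that a transitive unipotent group is present, although (H) concerns only real points.

**Proof.** Sufficiency is the argument of Iacob et al. and Feng et al. Let $d\ge1$ bound the degrees of all the $p_i$, and give the entries of $y_i$ the weight $d^{i-1}$. No $X_j$ raises the weighted degree. The monomials in $y$ up to a sufficiently large weighted degree therefore form a bilinear lifting, and Theorem 1 applies.

For necessity, let $\Phi$ be a bilinear lifting given by Theorem 1.

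- **Step 1: the group of the lifting.** Since $C\Phi(x)=x$, the set $Z=\Phi(\mathbb C^n)$ is a closed subvariety of $\mathbb C^{n_{\mathrm f}}$ isomorphic to $\mathbb C^n$. Its real points form $Z_{\mathbb R}=\Phi(\mathbb R^n)$. Let $\mathbf G$ be the identity component of the algebraic group
  $$
  \{\gamma\in GL_{n_{\mathrm f}}(\mathbb C):\gamma Z=Z\},
  $$
  which is defined over $\mathbb R$. Let $G$ be the identity component of the Lie group $\mathbf G(\mathbb R)$, and $\mathfrak g$ its Lie algebra.

  By (3), the linear field $z\mapsto A_jz$ is tangent to $Z$ and corresponds to $g_j$. Hence $A_j\in\mathfrak g$. By (H), every orbit of $G$ in $Z_{\mathbb R}$ is open, so $G$ is transitive on $Z_{\mathbb R}$.

  By (F2) and (F3), we can write $\mathbf G=\mathbf U\rtimes\mathbf L$ and choose an inner product on $\mathbb R^{n_{\mathrm f}}$ such that
  $$
  \mathfrak g=\mathfrak u\oplus\mathfrak l,\qquad\mathfrak l=\mathfrak k\oplus\mathfrak p,\qquad G=U\exp(\mathfrak p)K .
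  $$
  Here $U=\mathbf U(\mathbb R)$ is unipotent and normal, $K$ is compact and connected with Lie algebra $\mathfrak k$, and the elements of $\mathfrak k$ and $\mathfrak p$ are skew and symmetric, respectively. The group $G$ is diffeomorphic to $\mathfrak u\times\mathfrak p\times K$.

- **Step 2: $K$ fixes a point $\bar z\in Z_{\mathbb R}$.** Let $H$ be the stabilizer in $G$ of a point. Since $G/H\cong\mathbb R^n$ is contractible, $H$ is connected and homotopy equivalent to $G$.

  The dimension of a closed connected manifold is determined by its mod 2 homology. By (F4), a compact connected subgroup that is homotopy equivalent to $G$ must therefore be a maximal compact subgroup. This applies to $K$ and to a maximal compact subgroup of $H$. The two are conjugate, so $K$ has a fixed point.

- **Step 3: every $\eta\in\mathfrak p$ annihilates a point of $Z_{\mathbb R}$.** The matrix $\eta$ is diagonalizable with real eigenvalues. The closure $T$ of $\{e^{\mathrm it\eta}:t\in\mathbb R\}$ is thus a compact torus in $\mathbf G$. Complex conjugation $\sigma$ preserves $Z$ and satisfies $\sigma\tau\sigma=\tau^{-1}$ for $\tau\in T$.

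  Let $T_k=\{\tau\in T:\tau^{2^k}=I\}$. Then $T_k$ and $\sigma$ generate a finite 2-group acting smoothly on $Z\cong\mathbb R^{2n}$. By (F5), this group has a fixed point $z$. The point is real because $\sigma z=z$.

  On each eigenspace of $\eta$ with nonzero eigenvalue, $T$ acts by a nontrivial character. The increasing union of the $T_k$ is dense in $T$, so all these characters are nontrivial on $T_k$ when $k$ is large. For such $k$, the fixed point satisfies $\eta z=0$.

- **Step 4: $\mathbf U$ is transitive on $Z$.** Define
  $$
  \mathfrak h=\{\xi\in\mathfrak l:\ \xi\bar z\in\mathfrak u\bar z\}.
  $$
  This space contains $\mathfrak k$, so $\mathfrak h=\mathfrak k\oplus(\mathfrak h\cap\mathfrak p)$. Suppose that $\mathfrak h\ne\mathfrak l$. Then some nonzero $\eta\in\mathfrak p$ satisfies $\operatorname{tr}(\eta\xi)=0$ for all $\xi\in\mathfrak h$.

  By Step 3 and transitivity, $\eta\gamma\bar z=0$ for some $\gamma\in G$. Write $\gamma=ue^{\beta}\kappa$ with $u\in U$, $\beta\in\mathfrak p$ and $\kappa\in K$. Since $\kappa\bar z=\bar z$, we obtain
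  $$
  e^{-\beta}u^{-1}\eta\,ue^{\beta}\,\bar z=0 .
  $$
  Now $u^{-1}\eta u\in\eta+\mathfrak u$, and conjugation by $e^\beta$ preserves both $\mathfrak u$ and $\mathfrak l$. Hence $e^{-\beta}\eta e^{\beta}\in\mathfrak h$. This gives the contradiction
  $$
  0=\operatorname{tr}\big(\eta\,e^{-\beta}\eta e^{\beta}\big)=\big\|e^{-\beta/2}\eta\,e^{\beta/2}\big\|_{\mathrm F}^2>0 .
  $$
  Therefore $\mathfrak u\bar z=\mathfrak g\bar z$ has dimension $n$. The orbit $\mathbf U\bar z$ then has dimension $n$ and is closed by (F6), so it equals $Z$.

  Let $\mathbf H$ be the stabilizer of $\bar z$ in $\mathbf G$. We have shown that $\mathbf G=\mathbf U\mathbf H$. Thus $\mathbf H/(\mathbf H\cap\mathbf U)\cong\mathbf G/\mathbf U$ is connected and reductive, and $\mathbf H\cap\mathbf U$ is the unipotent radical of $\mathbf H$. A Levi subgroup of $\mathbf H$ is then a Levi subgroup of $\mathbf G$. We take it as our new $\mathbf L$, so that $\mathbf L$ fixes $\bar z$.

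- **Step 5: the coordinates.** Let $\mathfrak u=\mathfrak c_1\supseteq\dots\supseteq\mathfrak c_{s+1}=0$ be the lower central series of $\mathfrak u$. Put
  $$
  \mathfrak s=\{\xi\in\mathfrak u:\xi\bar z=0\},\qquad\mathfrak u_i=\mathfrak s+\mathfrak c_i .
  $$
  The $\mathfrak u_i$ are $\mathbf L$-invariant subalgebras with $[\mathfrak u_i,\mathfrak u_i]\subseteq\mathfrak u_{i+1}$. By (F2), choose $\mathbf L$-invariant complements $\mathfrak m_i$ such that $\mathfrak u_i=\mathfrak m_i\oplus\mathfrak u_{i+1}$.

  Let $U_i=\exp\mathfrak u_i$, and let $\pi_i(v)$ be the $\mathfrak m_i$-component of $\log v$ for $v\in U_i$. By the Baker–Campbell–Hausdorff formula, $\pi_i:U_i\to(\mathfrak m_i,+)$ is a homomorphism with kernel $U_{i+1}$. Each $v\in U_i$ is therefore uniquely $e^{y_i}v'$ with $y_i\in\mathfrak m_i$ and $v'\in U_{i+1}$, and both factors depend polynomially on $v$.

  The same holds over $\mathbb C$, where $\exp\mathfrak s_{\mathbb C}$ is the stabilizer of $\bar z$ in $\mathbf U$ by (F6). Consequently,
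  $$
  \Theta(y)=e^{y_1}\cdots e^{y_s}\bar z,\qquad y_i\in\mathfrak m_i,
  $$
  extends to a polynomial bijection from $\mathbb C^n$ onto $Z$. By (F7), $x=C\Theta(y)$ defines real polynomial coordinates.

  An element $\ell\in\mathbf L(\mathbb R)$ acts in these coordinates by $y_i\mapsto\ell y_i\ell^{-1}$, which is linear and block diagonal. For $u\in U$, set $v_1=u$ and define recursively
  $$
  v_ie^{y_i}=e^{y_i'}v_{i+1},\qquad y_i'=y_i+\pi_i(v_i),\qquad v_{i+1}\in U_{i+1}.
  $$
  Then $u\Theta(y)=\Theta(y')$, and $v_i$ depends polynomially on $u,y_1,\dots,y_{i-1}$ only. Differentiating the two actions shows that every element of $\mathfrak g=\mathfrak u\oplus\mathfrak l$ induces a field of the form (6). This applies to $A_0,\dots,A_m$. ∎

### 2.4 Systems with additive noise

Consider now
$$
\mathrm dx=f(x)\,\mathrm dt+\Sigma\,\mathrm dw,\qquad\operatorname{rank}\Sigma=n, \tag{7}
$$
with $f$ polynomial and $\Sigma$ constant. The noise fields span all constant fields $\partial_v$, so (H) holds. Here the coordinates of Theorem 2 can be written down.

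Split $x=(x_1,\dots,x_s)$ into blocks $x_i\in\mathbb R^{n_i}$, and write $x_{<i}$ for the blocks before $x_i$. For each $i$, let $M_i(x_{<i})$ and $N_i(x_i)$ be $n_i\times n_i$ matrices that depend linearly on their arguments. Call these data *admissible* if, for each $i$, all values of $M_i$ and $N_i$ are nilpotent and commute with one another, and $N_i(v)v'=N_i(v')v$ for all $v,v'$. Define
$$
y_i=e^{M_i(x_{<i})}\sum_{l\ge1}\frac{1}{l!}\,N_i(x_i)^{l-1}x_i . \tag{8}
$$
Commuting nilpotent matrices are simultaneously strictly triangular, so any product of $n_i$ of them vanishes. Thus $\deg y_i\le n_i$. The use of nilpotent algebras below follows the description of additive group actions by Hassett and Tschinkel (1999).

**Theorem 3.** *System (7) has closed moments if and only if, after a linear change of the state, $f$ is block triangular in coordinates (8) for some admissible data. In that case, if $\deg f\le d$ with $d\ge2$, there is a bilinear lifting of degree at most $(d+1)^n$.*

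**Proof.** We drop the index $i$ from $M_i$ and $N_i$.

- **Sufficiency.** The product $v*v'=N(v)v'$ is commutative and nilpotent. It is associative because the values of $N$ commute. In this algebra, with a unit adjoined, (8) reads $y_i=e^{M}(\exp_*x_i-1)$.

  We have $N(Mv)=MN(v)$, since $N(Mv)v'=N(v')Mv=MN(v)v'$. Taking the logarithm therefore gives
  $$
  x_i=\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\,e^{-lM(x_{<i})}N(y_i)^{l-1}y_i . \tag{9}
  $$
  Hence $y$ is a system of polynomial coordinates. Differentiating (8) gives
  $$
  \partial_vy_i=\begin{cases}M(v)y_i,&v\text{ in an earlier block},\\ N(v)y_i+e^{M(x_{<i})}v,&v\text{ in block }i,\\0,&v\text{ in a later block}.\end{cases} \tag{10}
  $$
  The noise fields are thus block triangular, and Theorem 2 applies.

- **Necessity.** Take coordinates $y$ from Theorem 2, and let $\mathcal B_i=\mathbb R[y_1,\dots,y_i]$, with $\mathcal B_0=\mathbb R$. Every $\partial_v$ preserves $\mathcal B_i$, and so does every translation, by Taylor's formula. Translations therefore permute the fibers of $x\mapsto(y_1,\dots,y_i)$.

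  The fiber through the origin is then a closed connected subgroup of $\mathbb R^n$, that is, a linear subspace. The other fibers are its cosets. These subspaces are nested, so a linear change of the state gives $\mathcal B_i=\mathbb R[x_1,\dots,x_i]$ for all $i$.

  Subtract from $y_i$ its restriction to $x_i=0$, whose entries lie in $\mathcal B_{i-1}$. Then multiply $y_i$ by a constant matrix so that $\frac{\partial y_i}{\partial x_i}(0)=I$. Both operations preserve the form (6). We now have
  $$
  \partial_vy_i=\Lambda(v)y_i+b_v(x_{<i}),
  $$
  with $\Lambda(v)$ and $b_v$ linear in $v$. The entries of $y_i$ are linearly independent modulo $\mathcal B_{i-1}$. Since the $\partial_v$ commute and their high powers annihilate $y_i$, the matrices $\Lambda(v)$ commute and are nilpotent. Let $M$ and $N$ be the restrictions of $\Lambda$ to the earlier blocks and to block $i$.

  For $v$ in the earlier blocks, setting $x_i=0$ gives $b_v=0$. Hence $y_i(x_{<i},x_i)=e^{M(x_{<i})}y_i(0,x_i)$. For $v$ in block $i$, the normalization gives $b_v(0)=v$. Integrating $\partial_vy_i=N(v)y_i+v$ along rays in $\{x_{<i}=0\}$ yields (8). Symmetry of the second derivatives at the origin gives $N(v)v'=N(v')v$.

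- **Degree bound.** For $\phi\in\mathcal P$, let $\nu(\phi)$ be the supremum of the degrees of $\phi$ and of all its iterated derivatives along $f$ and the $\partial_v$. By the Leibniz rule, $\nu(\phi\psi)\le\nu(\phi)+\nu(\psi)$. Let $D_i$ be the maximum of $\nu$ over the entries of $x_1,\dots,x_i$, and let $D_0=1$.

  Put $k=n_i$ and write $X_0y_i=\Lambda_iy_i+p_i(x_{<i})$. Setting $x_i=0$ shows that $\deg p_i\le d+k-1$. Also, $e^{M(x_{<i})}$ has degree at most $k-1$. Together with (10), this bounds $\nu$ on the entries of $y_i$ by $(d+k-1)D_{i-1}$.

  By (9), $x_i$ is a polynomial of degree at most $k$ in $(x_{<i},y_i)$. Therefore
  $$
  D_i\le k(d+k-1)D_{i-1}\le(d+1)^kD_{i-1}.
  $$
  The last inequality follows by induction on $k$, since raising $k$ by one multiplies $k(d+k-1)$ by at most $3\le d+1$. Thus $D_s\le(d+1)^n$, and the iterated derivatives of the states span the required lifting. ∎

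The bound gives a stopping rule for the usual subspace iteration. Start from $V=\mathcal P_1$ and repeat
$$
V\leftarrow V+X_0V+\sum_{v}\partial_vV,
$$
where $v$ runs over a basis of $\mathbb R^n$. If $V$ stabilizes, its basis is a bilinear lifting and the moments close. If a polynomial of degree greater than $(d+1)^n$ appears, they do not close. One of the two events must occur, because $\mathcal P_{(d+1)^n}$ is finite dimensional.

Exponential growth of the bound is unavoidable. For the scalar chain $f_1=0$, $f_i=x_{i-1}^d$, the iterated derivatives of $x_n$ reach degree $d^{n-1}$.

## 3. Examples

The following three systems show that the theorems cannot be strengthened in the obvious ways.

### 3.1 A nonlinear change of coordinates is needed

Consider the planar system
$$
\begin{aligned}
\mathrm dx_1&=\big(-x_1+x_2+\tfrac12x_1^2\big)\mathrm dt+\mathrm dw_1,\\
\mathrm dx_2&=\big(-x_1-x_2+\tfrac12x_1^2-x_1x_2-\tfrac12x_1^3\big)\mathrm dt+\mathrm dw_2 .
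\end{aligned}
$$
The drift is not affine, and its Jacobian at the origin has eigenvalues $-1\pm\mathrm i$. It is therefore not block triangular in any linear coordinates. However, with $z=(x_1,\;x_2+\frac12x_1^2)$, Itô's formula gives
$$
\begin{aligned}
\mathrm dz_1&=(-z_1+z_2)\,\mathrm dt+\mathrm dw_1,\\
\mathrm dz_2&=\big(\tfrac12-z_1-z_2\big)\mathrm dt+z_1\,\mathrm dw_1+\mathrm dw_2 ,
\end{aligned}
$$
so all moments close.

Up to isomorphism, there is only one two dimensional commutative nilpotent algebra with nonzero product, given by $e_1*e_1=e_2$. Theorem 3 thus provides the complete planar list. System (7) with $n=2$ has closed moments exactly when, after a linear change of the state, one of the following holds:

- the drift is affine;
- the drift is lower triangular, that is, of the form (6) with two scalar blocks;
- the drift is affine in the coordinates $(x_1,\;x_2+\frac12x_1^2)$.

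### 3.2 The rank condition is needed at every point

Let $q=x_1x_3+x_2^2$, and combine the vector field of Bass (1984) with two multiplicative noises:
$$
g_0=q\,(0,\;x_1,\;-2x_2)^\top,\qquad g_1=(x_1,\;0,\;-x_3)^\top,\qquad g_2=(x_1,\;x_2,\;x_3)^\top .
$$
We have $X_0q=X_1q=0$ and $X_2q=2q$. It follows that
$$
\Phi=(x_1,\;x_2,\;x_3,\;x_1q,\;x_2q,\;x_1q^2)^\top
$$
is a bilinear lifting, so the moments close. Moreover, $\det[g_0\ g_1\ g_2]=-2x_1q^2$, so the rank condition holds on a dense open set.

Nevertheless, $g_0$ is not block triangular in any polynomial coordinates. We recall Bass's argument. Every polynomial is annihilated by a power of $X_0$, so the matrices $\Lambda_i$ in (6) would be nilpotent. After linear changes within the blocks, the field would not depend on the last coordinate, and its complex zero set would be a cylinder. That zero set is the cone $\{q=0\}$, which has an isolated singular point and so is not a cylinder.

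By Theorem 2, the same drift with nondegenerate additive noise does not have closed moments, although it has a finite Koopman form without noise.

### 3.3 No fixed order of moments is sufficient

**Proposition 4.** *For every $r\ge1$, there is a polynomial system (1) on $\mathbb R^3$ with finite moments such that (2) can be satisfied for every $\phi\in\mathcal P_r$, but no bilinear lifting exists.*

**Proof.** Define
$$
E=x_1\partial_1+x_2\partial_2,\qquad R=x_1\partial_2-x_2\partial_1,\qquad S=rE-x_3\partial_3,
$$
and put $\alpha_l=x_lx_3^r$ for $l=1,2$ and $h=\alpha_1^2+\alpha_2^2$. Take the drift $X_0=-\frac12hE$ and the four noise fields $\sqrt2\,\alpha_lS$ and $\alpha_lR$. Since $Sh=Rh=0$, the generator is
$$
\mathcal L=h\big(S^2+\tfrac12R^2-\tfrac12E\big).
$$

The noise fields annihilate $h$, and $X_0h=-h^2$. Thus $h$ evolves deterministically:
$$
h(x(t))=\frac{h(x(0))}{1+t\,h(x(0))}.
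$$
Along a solution, $h$ and the $\alpha_l$ are therefore bounded by constants, and the Itô coefficients grow at most linearly. Hence there is no explosion, and all moments are finite and locally bounded in time.

Let $\zeta=x_1+\mathrm ix_2$ and $\mu=\zeta^a\bar\zeta^{\,b}x_3^c$. Then $\mathcal L\mu=Qh\mu$, where
$$
Q=\big(r(a+b)-c\big)^2-\tfrac12(a-b)^2-\tfrac12(a+b)
$$
is an integer. Solving the resulting scalar equation for the mean gives
$$
\mathcal K^t\mu=(1+th)^Q\mu . \tag{11}
$$

Suppose that $a+b+c\le r$, and put $p=a+b$. If $p=0$, then $Q=c^2\ge0$. If $p\ge1$, then $rp-c\ge p$, so $Q\ge\frac12(p^2-p)\ge0$. Multiplying $\mu$ by $h$ lowers $Q$ by one. By (11), the span of $\mu,h\mu,\dots,h^Q\mu$ is therefore Koopman invariant. Taking real and imaginary parts gives (2) for every $\phi\in\mathcal P_r$.

For $\mu=\zeta x_3^r$, however, $Q=-1$. Then (11) is not a polynomial for $t>0$, and Theorem 1 excludes a bilinear lifting. ∎

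## 4. Conclusion

For stochastic systems with polynomial vector fields, exact closure of all moments always comes from a single bilinear lifting. Under Hörmander's condition at every point, it always comes from a block triangular form in polynomial coordinates. In this setting the triangular construction is therefore complete, which is not the case without noise. For nondegenerate additive noise, the coordinates are explicit and closure can be tested in finitely many steps.

Two questions are not settled here. The systems in Proposition 4 violate (H), so finitely many moments might suffice under (H) or for additive noise. It also remains to find the corresponding structure when only the diffusion matrix, and not the noise fields, is polynomial.

## Appendix A. Classical results

**(F1)** The sum of two subsets of $\mathbb R$ of positive Lebesgue measure contains an interval. A measurable one-parameter semigroup of invertible matrices has the form $e^{tB}$ (Hewitt and Ross, 1963).

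**(F2)** A connected linear algebraic group over $\mathbb R$ is the semidirect product of its unipotent radical and a reductive subgroup, called a Levi subgroup, both defined over $\mathbb R$. Algebraic representations of a reductive group are completely reducible (Mostow, 1956).

**(F3)** If $\mathbf L\subseteq GL_k$ is reductive and defined over $\mathbb R$, then $\mathbf L(\mathbb R)$ is closed under transposition for some inner product on $\mathbb R^k$ (Mostow, 1955). Let $L$ be the identity component of $\mathbf L(\mathbb R)$, let $K$ consist of its orthogonal elements, and let $\mathfrak p$ consist of the symmetric elements of its Lie algebra. Then $(\beta,\kappa)\mapsto e^\beta\kappa$ is a diffeomorphism from $\mathfrak p\times K$ onto $L$.

**(F4)** In a connected Lie group, every compact subgroup lies in a maximal one. The maximal compact subgroups are connected, mutually conjugate and homotopy equivalent to the group (Hochschild, 1965, Ch. XV).

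**(F5)** A finite group of prime power order acting smoothly on a Euclidean space has a fixed point (Smith's theorem; Bredon, 1972, Ch. III).

**(F6)** In characteristic zero, a unipotent algebraic group is connected, and its exponential map is a polynomial bijection with polynomial inverse. Over $\mathbb C$, its orbits on an affine variety are closed (Rosenlicht, 1961).

**(F7)** A bijective polynomial map of $\mathbb C^n$ has a polynomial inverse (van den Essen, 2000). If the map has real coefficients, so does its inverse, by uniqueness.
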